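\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\dd}{\mathrm d}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\CS}[2]{\chi^2(#1\,\|\,#2)}
\newcommand{\DV}[2]{\mathsf D(#1\,\|\,#2)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\es}{\epsilon_{\mathrm{score}}}
\newcommand{\ee}{\epsilon_{\mathrm{energy}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reverse Transition Kernel Samplers: A Short Proof of Convergence}
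\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse transition kernel (RTK) method of Huang et al.~\cite{huang} samples from a diffusion model by solving a short sequence of strongly log-concave subproblems with inexact oracles. We give a short proof of their convergence theorem for RTK-MALA. Every MALA transition contains a fixed fraction of a Gaussian step, so convexity of the KL divergence yields one recursion that controls both mixing and oracle error. No conductance estimate or warm start is needed. The bound is also stronger: the score error causes no bias, and $\tO(d)$ steps per subproblem suffice. For RTK-ULD, a single coupling gives complexity $\tO(L^{3/2}d^{1/2}\epsilon^{-1})$. Two corrections to the original statements are shown to be necessary. The number of subproblems must depend logarithmically on the second moment of the data, and the RTK-ULD guarantee, which we prove for uniform score error, fails for $L^2$ score error.
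\end{abstract}

\section{Introduction}

A diffusion model produces a sample by reversing a noising process. DDPM~\cite{ho} does this in many small Gaussian steps, and the analysis in~\cite{easy} needs $\tO(d\epsilon^{-2})$ of them to reach total variation (TV) error $\epsilon$. Huang, Zou, Dong, Zhang, Ma and Zhang~\cite{huang} observed that, when the scores are $L$-Lipschitz, the reverse transition over a time of order $1/L$ is strongly log-concave. They sample each of $\tO(L)$ such transitions by the Metropolis-adjusted Langevin algorithm (MALA) or by underdamped Langevin dynamics (ULD). With MALA the cost is polylogarithmic in $1/\epsilon$.

The difficulty lies in the inner loop, which starts far from its target and sees only estimates of the score and the energy. For MALA, the proof in~\cite{huang} follows~\cite{zou}. It truncates the target, bounds a Cheeger constant, estimates the overlap of nearby transitions, and applies a perturbed conductance theorem. For ULD it combines hypocoercivity, a log-Sobolev inequality along the flow, and a $\chi^2$ discretization bound.

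Later work has not removed this difficulty. Wainwright~\cite{wainwright} gives a short and general reduction to log-concave subproblems, but takes the inner sampler's guarantee as an input. The usual guarantees for MALA rest on conductance and assume exact oracles~\cite{dwivedi,warm,liu,qin}. Chen, Chewi, Daskalakis and Rakhlin~\cite{fors} obtain better complexity from $L^2$-accurate scores alone, using a different algorithm. Our goal is to
\begin{quote}
\emph{prove the guarantees for the RTK algorithms themselves, oracle errors included, without using any mixing theorem.}
\end{quote}
The results are as follows.
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:mala} gives the RTK-MALA theorem~\cite[Theorems 4.1 and C.17]{huang}, with the number of subproblems corrected as in Remark~\ref{rem:K}. It covers the standard and the projected algorithm, allows larger steps, and has a smaller error. The core of the proof is one Gaussian computation (Lemma~\ref{lem:minor}) and one use of convexity (Lemma~\ref{lem:step}).
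\item Theorem~\ref{thm:uld} gives the RTK-ULD complexity bound with $L^{3/2}$ in place of $L^2$. It assumes the uniform score error that the proof in~\cite[Appendix D]{huang} uses. Proposition~\ref{prop:counter} shows that the $L^2$ hypothesis printed in~\cite[Theorem 4.4]{huang} does not suffice.
\end{itemize}

The closest precedent for the MALA argument is Cheng and Xie~\cite[Lemma A.6]{chengxie}. For a Gaussian tilted by a bounded smooth function, they obtain KL contraction of MALA by comparison with a Gaussian kernel. Splitting a kernel along a lower bound is classical~\cite{nummelin}, and it is combined with convexity of entropy in~\cite[Section 7]{alz}. Contraction under a Lipschitz map followed by Gaussian noise comes from~\cite{vw,ccsw,ko}. What we add is a Gaussian lower bound that tolerates a rough drift, and the use of the same Gaussian component in the exact and inexact chains. The ULD argument combines known ideas: the synchronous coupling of~\cite{ccbj,drd} and the coupling by change of measure of~\cite{atw,gw}, which~\cite{acz} developed for ULD discretizations.

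\section{Preliminaries}

\noindent\textbf{Notations.}
The letters $c,C$ denote positive absolute constants, $a\lesssim b$ means $a\le Cb$, and $\tO$ hides logarithmic factors. For a Markov kernel $P$ we write $P_z=P(z,\cdot)$, and $\mu P$ is the law after one step from $\mu$. An inequality between kernels is an inequality between measures at every $z$. We use joint convexity, data processing and the chain rule for KL and $\chi^2$, as well as Pinsker's inequality. The three other general facts we need are stated in Appendix~\ref{app:aux}.

\medskip\noindent\textbf{The forward process.}
Let $p_t\propto e^{-f_t}$ be the law at time $t$ of $\dd x_t=-x_t\,\dd t+\sqrt2\,\dd W_t$ in $\R^d$, started from the data distribution $p_0=p_*$.

\medskip\noindent\textbf{General assumptions.} These are the assumptions of~\cite{huang}.
\begin{enumerate}[label=\textbf{[A\arabic*]}]
\item\label{A1} Each $\nabla f_t$, $t\ge0$, is $L$-Lipschitz, where $L\ge1$.
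\item\label{A2} The moment $m_2^2=\E_{p_*}\|x\|^2$ is finite.
\end{enumerate}
They are in force throughout. Put $M=d+m_2^2$, so that $\E_{p_t}\|x\|^2\le M$ for all $t$.

\section{The Outer Loop of RTK}

Fix $\epsilon\in(0,1/2]$. Choose the segment length $\eta$ and an integer $K$ with
\begin{equation}\label{eq:K}
\eta=\tfrac12\log\Big(1+\frac1{2L}\Big),\qquad K\ge4L\log\frac M{\epsilon^2}.
\end{equation}

\noindent\textbf{The subproblems.}
By Bayes' rule, the law of $x_t$ given $x_{t+\eta}=x$ is
\[
\pi=\pi_{t,x}\propto e^{-g},\qquad g(z)=f_t(z)+L\|z-e^\eta x\|^2 .
\]
By~\ref{A1}, $g$ is $L$-strongly convex and $\nabla g$ is $3L$-Lipschitz. RTK draws $\hat x_0\sim\N(0,I)$. For $k=0,\dots,K-1$ it sets $t=(K-k-1)\eta$ and $x=\hat x_k$, and takes for $\hat x_{k+1}$ the output of an inner sampler aimed at $\pi_{t,x}$. We write $\hat\pi_{t,x}$ for the law of that output and $\hat p$ for the law of $\hat x_K$. Within a subproblem, $B=M+\|x\|^2$.

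\begin{lemma}\label{lem:sub}
We have $\|\nabla g(0)\|\le3L\sqrt B$ and $\E_\pi\|z\|^2\le9B$. The Gaussian law
$\mu_0\propto\exp(-L\|z\|^2-L\|z-e^\eta x\|^2)$ satisfies $\mu_0\le e^{19LB}\pi$.
\end{lemma}

\noindent\textbf{Accumulation of errors.}
The next lemma lets the inner error grow with $\|x\|$, so the particles need not be bounded. Both lemmas are proved in Appendix~\ref{app:outer}.

\begin{lemma}\label{lem:outer}
Let $\alpha>0$ and $\beta\ge0$. If $\KL{\hat\pi_{t,x}}{\pi_{t,x}}\le\alpha B/M+\beta$ in every subproblem, then
\[
\TV(\hat p,p_*)\le\epsilon+2K\alpha^{1/3}+\sqrt{K\beta/2}.
\]
\end{lemma}

\begin{remark}\label{rem:K}
In~\cite{huang}, the logarithm defining $K$ contains $(1+L^2)d+\|\nabla f_0(0)\|^2$ in place of $M$. That choice can be too small. For $p_*=\N(0,\sigma^2I)$ with $\sigma\ge1$ and $L=1$, it does not depend on $\sigma$. Each $\pi_{t,x}$ then has mean of norm at most $e^\eta\|x\|$ and covariance at most $I/2$. So even with exact inner samplers the second moment of $\hat p$ is bounded uniformly in $\sigma$, and $\TV(\hat p,p_*)\to1$ as $\sigma\to\infty$. Adding $m_2^2$ to their numerator gives a $K$ that satisfies~\eqref{eq:K}.
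\end{remark}

\section{Convergence of the RTK Inner Loops}

The inner samplers use measurable estimates $s_t$ and $\ell_t$ that satisfy, for all $t,y,z$:
\begin{enumerate}[label=\textbf{[E\arabic*]}]
\item\label{E1} $\|s_t(z)-\nabla\log p_t(z)\|\le\es$;
\item\label{E2} $|\ell_t(y,z)-(f_t(y)-f_t(z))|\le\ee$.
\end{enumerate}
The quadratic part of $g$ is known. Thus $b(z)=-s_t(z)+2L(z-e^\eta x)$ is within $\es$ of $\nabla g(z)$, and $\ell_t$ gives an estimate $\ell(y,z)$ within $\ee$ of $g(y)-g(z)$.

Each sampler takes $S\ge1$ steps of size $\tau$. These may depend on $(t,x)$, as they do in~\cite{huang}. The theorems below then hold, with the same proofs, when each error term is replaced by its supremum over subproblems.

\medskip\noindent\textbf{RTK-MALA.}
Start from $z_0\sim\mu_0$. As in~\cite[Appendix C]{huang}, the chain is lazy: it stays at its current point $z$ with probability $1/2$. Otherwise it proposes $y$ from the density $q(z,\cdot)$ of $\N(z-\tau b(z),2\tau I)$ and accepts with probability
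\[
\min\Big\{1,\ e^{-\ell(y,z)}\frac{q(y,z)}{q(z,y)}\Big\}.
\]
This is the \emph{standard} version. The \emph{projected} version also rejects if $\|y\|>R$ or $\|y-z\|>r$. We allow any radii with
\begin{equation}\label{eq:radii}
R\ge R_0:=8\sqrt{B\Lambda},\qquad r\ge4LR_0\tau+\sqrt{8\tau d\Lambda},\qquad\text{where }\Lambda=\log(8KS/\epsilon).
\end{equation}

\begin{theorem}\label{thm:mala}
Assume~\ref{E1} and~\ref{E2} with $\es\le\sqrt L$, and let $\tau\le1/(20Ld)$. Then both versions of RTK-MALA satisfy
\begin{equation}\label{eq:mala}
\TV(\hat p,p_*)\le2\epsilon+6K(LM)^{1/3}e^{-L\tau S/144}+28\,\ee\sqrt{\frac K{L\tau}}.
\end{equation}
\end{theorem}

Taking the least $K$, the largest $\tau$, and $S=\lceil2880\,d\log(6K(LM)^{1/3}/\epsilon)\rceil$ gives the complexity.

\begin{corollary}\label{cor:mala}
If $\es\le\sqrt L$ and $\ee\le\epsilon/\sqrt{Kd}$, then RTK-MALA reaches TV error $\mathcal O(\epsilon)$ with $\mathcal O(Ld\log^2(LM/\epsilon))$ oracle calls.
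\end{corollary}

\noindent\textbf{Recovering the original bound.}
Let $\rho$ be the Cheeger constant of $\pi$ conditioned on $\{\|z\|\le R\}$, and let $K=\tO(L)$. The bound of~\cite[Theorem 4.1]{huang} is
\begin{equation}\label{eq:old}
\TV(\hat p,p_*)\le\tO(\epsilon)+Ke^{\mathcal O(LM)}(1-c\rho^2\tau)^S+\tO\Big(\frac{L\sqrt d\,\es}\rho\Big)+\tO\Big(\frac{L\ee}{\rho\sqrt\tau}\Big).
\end{equation}
Their informal display suppresses the factors $c$ and $K$, which appear when their Theorem C.15 is summed over the subproblems. Their parameters at inner accuracy $\epsilon/K$ are $R=63\sqrt{B(\Lambda+\log2)}$, $r=3\sqrt{\tau d\Lambda}$ and $\tau\le(36LR)^{-2}$. These satisfy~\eqref{eq:radii} and $\tau\le1/(20Ld)$.

To compare the bounds, note that $\rho\lesssim\sqrt L$. Indeed, a density on the line with $3L$-smooth potential is at most $\sqrt L$, by comparison with a Gaussian at its mode. Conditioning on the other coordinates shows that the first coordinate has density at most $\sqrt L$ under $\pi$. The ball has mass at least $1/2$ by Lemma~\ref{lem:sub}, so after truncation a median half-space has boundary measure at most $2\sqrt L$.

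Hence the three terms of~\eqref{eq:mala} are bounded by the first, second and fourth terms of~\eqref{eq:old}. If $\es>\sqrt L$, the third term makes~\eqref{eq:old} trivial. So Theorem~\ref{thm:mala} implies~\eqref{eq:old}.

\medskip\noindent\textbf{RTK-ULD.}
Let $\gamma=2\sqrt{6L}$, as in~\cite{huang}. Draw $(Z_0,V_0)\sim\N(0,I/(2L))\otimes\N(0,I)$ and solve
\begin{equation}\label{eq:uld}
\dd Z_s=V_s\,\dd s,\qquad \dd V_s=-\gamma V_s\,\dd s-b(Z_{s_-})\,\dd s+\sqrt{2\gamma}\,\dd W_s,\qquad s_-=\tau\lfloor s/\tau\rfloor .
\end{equation}
Each step is one Gaussian draw, and the output is $Z_{S\tau}$.

\begin{theorem}\label{thm:uld}
Assume~\ref{E1}, and let $1/S\le\sqrt L\,\tau\le c$. Then RTK-ULD satisfies
\[
\TV(\hat p,p_*)\le\epsilon+CK(LM)^{1/3}e^{-c\sqrt L\tau S}+C\sqrt K\Big(\tau\sqrt{Ld}+\frac{\es}{\sqrt L}\Big).
\]
In particular, take the least $K$, $\tau=c\epsilon/\sqrt{KLd}$ and $S=\lceil C\epsilon^{-1}\sqrt{Kd}\log(LM/\epsilon)\rceil$. If $\es\le\epsilon\sqrt{L/K}=\tilde\Theta(\epsilon)$, the TV error is $\mathcal O(\epsilon)$ after $\tO(L^{3/2}d^{1/2}\epsilon^{-1})$ score calls.
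\end{theorem}

This step size, $\tilde\Theta(\epsilon/(L\sqrt d))$, is the one used in the proof of~\cite[Theorem D.6]{huang}. The larger one printed in their Theorem 4.4 is their choice for a single subproblem at accuracy $\epsilon$. That theorem also assumes only an $L^2(p_t)$ score error, although their Lemma D.3 bounds the error pointwise. The weaker assumption is not enough.

\begin{proposition}\label{prop:counter}
Fix $\epsilon$, and let $p_*=\N(0,I_d)$ and $L=1$. There is a score estimate with $\sup_t\E_{p_t}\|s_t-\nabla\log p_t\|^2\le e^{-\Omega(d)}$ for which RTK-ULD, with the parameters of~\cite[Theorem 4.4]{huang}, has $\TV(\hat p,p_*)\to1$ as $d\to\infty$.
\end{proposition}

The reason is that the inner chain starts where $p_t$ has exponentially small mass. A related lower bound of Xun and Price~\cite{xun} shows that, given only $L^2$-accurate scores, a sampler with polynomially many queries can be forced to use $\tilde\Omega(\sqrt d)$ noise levels. Table~\ref{tab} compares our guarantees with the original ones.

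\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Algorithm & Uniform score error & Oracle calls\\
\midrule
\cite[Corollary C.19]{huang} & RTK-MALA & $\rho\epsilon/(L\sqrt d)$ & $\tO(L^4\rho^{-2}M^2Z^2)$\\
Corollary~\ref{cor:mala} & RTK-MALA & $\sqrt L$ & $\mathcal O(Ld\log^2(LM/\epsilon))$\\
\midrule
\cite[Theorem D.6]{huang} & RTK-ULD & $\tO(\epsilon)$ & $\tO(L^2d^{1/2}\epsilon^{-1})$\\
Theorem~\ref{thm:uld} & RTK-ULD & $\tO(\epsilon)$ & $\tO(L^{3/2}d^{1/2}\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\caption{Cost of TV error $\tO(\epsilon)$. In the first row, $Z$ is the largest norm of an outer particle.}
\label{tab}
\end{table}

\section{Conclusion and Limitation}

The RTK-MALA guarantee follows from a Gaussian lower bound on one transition and convexity of the KL divergence. The RTK-ULD guarantee follows from one coupling. The lower bound needs $\tau\lesssim1/(Ld)$, so it does not reach the $\sqrt d$ dependence of the high-accuracy methods in~\cite{wainwright,fors}. We do not treat the score-only variant of RTK-MALA.

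\appendix

\section{Proofs for the outer loop}\label{app:outer}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Since $\E_{p_t}\nabla f_t=0$, we have $\|\nabla f_t(0)\|\le L\E_{p_t}\|z\|\le L\sqrt M$. As $e^{2\eta}\le3/2$, this gives $\|\nabla g(0)\|\le L\sqrt M+\sqrt6L\|x\|\le L\sqrt{7B}$. By strong convexity and integration by parts,
\[
L\E_\pi\|z\|^2\le\E_\pi\ip{\nabla g(z)-\nabla g(0)}z\le d+\frac{\|\nabla g(0)\|^2}{2L}+\frac L2\E_\pi\|z\|^2 ,
\]
so $\E_\pi\|z\|^2\le9B$. Finally, $\mu_0/\pi=e^\psi/\E_\pi e^\psi$ with $\psi(z)=f_t(z)-f_t(0)-L\|z\|^2$. Smoothness gives $|f_t(z)-f_t(0)|\le LM/2+L\|z\|^2$. By Jensen's inequality,
\[
\log(\mu_0/\pi)\le\sup\psi-\E_\pi\psi\le LM+2L\E_\pi\|z\|^2\le19LB.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Let $T=K\eta$, so $e^{2T}\ge e^{K/(3L)}\ge M/\epsilon^2\ge4$. The laws $p_T$ and $\N(0,I)$ are the mixtures of $\N(e^{-T}y,(1-e^{-2T})I)$ over $y\sim p_*$ and over $y\sim\N(0,I)$. Coupling the two values of $y$ independently and using convexity gives $\KL{p_T}{\N(0,I)}\le M/(2(e^{2T}-1))\le\epsilon^2$. At a cost of $\epsilon$ in TV, we may therefore start the algorithm from $p_T$.

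Let $\hat\PP$ be its path law from this start. Let $\PP$ be the path law of the exact reverse chain, which ends at $p_*$. We may assume $\alpha\le1$. Call $x$ \emph{good} if $\|x\|^2\le M\alpha^{-1/3}$. Let $\PP'$ be the path law of the chain that uses $\hat\pi_{t,x}$ at good points and $\pi_{t,x}$ elsewhere. The chain rule gives $\KL{\PP'}\PP\le K(2\alpha^{2/3}+\beta)$.

The laws $\PP'$ and $\hat\PP$ agree on the event $A$ that all $K$ inputs are good, and $\PP(A^c)\le K\alpha^{1/3}$ by Markov's inequality. For any event $E$, Pinsker's inequality now gives
\[
\PP(E)-\hat\PP(E)\le\PP(A^c)+\PP(E\cap A)-\PP'(E\cap A)\le K\alpha^{1/3}+\sqrt{K\alpha^{2/3}+K\beta/2}.\qedhere
\]
\end{proof}

\section{RTK inference with MALA}

Fix a subproblem and assume the hypotheses of Theorem~\ref{thm:mala}. Let $\tilde P$ be the kernel of the standard version. Let $P$ be the kernel with the \emph{same inexact proposal} $q$, but with $g(y)-g(z)$ in place of $\ell(y,z)$. The Metropolis--Hastings rule is exact for any proposal~\cite{hastings}, so $\pi P=\pi$. This is why the score error causes no bias.

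\subsection{A Gaussian lower bound on the transition kernel}

\begin{lemma}\label{lem:minor}
Let $G_z=\N(z-\tau\nabla g(z),\sigma^2I)$ with $\sigma^2=2\tau/(1+20L\tau)$. Then $P\ge G/12$.
\end{lemma}

\begin{proof}
Rescaling $z\mapsto\sqrt Lz$ and $\tau\mapsto L\tau$, we may assume $L=1$ and $\|b-\nabla g\|\le1$. Let $\varphi$ be the density of $\N(0,2\tau I)$, and put $h=y-z$ and $u=h+\tau\nabla g(z)$. Then $q(z,y)=\varphi(h+\tau b(z))$ and $q(y,z)=e^{\ip h{b(y)}}\varphi(h+\tau b(y))$. Away from $z$, the measure $P_z$ therefore has density
\[
\tfrac12\min\big\{\varphi(u+\tau w_1),\ e^{H}\varphi(u+\tau w_2)\big\},
\]
where $w_1=b(z)-\nabla g(z)$, $w_2=b(y)-\nabla g(z)$ and $H=g(z)-g(y)+\ip h{b(y)}$. By smoothness and strong convexity,
\[
\|w_1\|\le1,\qquad\|w_2\|^2\le(3\|h\|+1)^2\le10(\|h\|^2+1),\qquad H\ge\tfrac12\|h\|^2-\|h\|\ge\tfrac14\|h\|^2-1 .
\]
For every $w$ we have $\frac12\ip uw\le5\|u\|^2+\frac1{80}\|w\|^2$. Since $\tau\le1/20$, it follows that
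\[
\log\frac{\varphi(u+\tau w)}{\varphi(u)}=-\frac{\ip uw}2-\frac{\tau\|w\|^2}4\ge-5\|u\|^2-\frac{\|w\|^2}{40}.
\]
The terms in $\|h\|^2$ cancel, so the density of $P_z$ at $y$ is at least
\[
\tfrac12e^{-5/4}e^{-5\|u\|^2}\varphi(u)=\tfrac12e^{-5/4}(1+20\tau)^{-d/2}\,G_z(y).
\]
Because $20\tau d\le1$, the constant is at least $\frac12e^{-7/4}>\frac1{12}$.
\end{proof}

\subsection{Control of the mixing and energy errors}

\begin{lemma}\label{lem:step}
Let $\kappa=L\tau/48$ and $\ee\le1/4$. For every law $\mu$,
\begin{align}
\KL{\mu\tilde P}\pi&\le(1-\kappa)\,\KL\mu\pi+8\ee^2,\label{eq:stepKL}\\
\CS{\mu\tilde P}\pi&\le(1-\kappa+8\ee^2)\,\CS\mu\pi+8\ee^2.\label{eq:stepchi}
\end{align}
\end{lemma}

\begin{proof}
Put $\delta=2\ee\le1/2$. The acceptance probabilities of $\tilde P$ and $P$ have ratio in $[e^{-\ee},e^{\ee}]$, so $|\tilde P_z-P_z|\le\delta P_z$ away from $z$. Their atoms at $z$ then differ by at most $\delta/2$, and $P_z(\{z\})\ge1/2$. Thus $|\tilde P-P|\le\delta P$.

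Let $a=1/24$. By Lemma~\ref{lem:minor}, $\tilde P\ge P/2\ge aG$. So there are Markov kernels $Q,\tilde Q$ with
\[
P=aG+(1-a)Q,\qquad\tilde P=aG+(1-a)\tilde Q .
\]
Since $\pi=\pi P$, joint convexity gives, for $\mathsf D\in\{\mathrm{KL},\chi^2\}$,
\begin{equation}\label{eq:convex}
\DV{\mu\tilde P}\pi\le a\,\DV{\mu G}{\pi G}+(1-a)\,\DV{\mu\tilde Q}{\pi Q}.
\end{equation}

The kernel $G$ applies the map $z\mapsto z-\tau\nabla g(z)$ and then adds Gaussian noise. This map has Lipschitz constant at most $(1-2L\tau)+L\tau\le1$. By data processing and Lemmas~\ref{lem:lsi} and~\ref{lem:sdpi},
\[
\DV{\mu G}{\pi G}\le\frac{\DV\mu\pi}{1+L\sigma^2}\le\Big(1-\frac{L\tau}2\Big)\DV\mu\pi .
\]
For the other term, $P-aG\ge P/2$ gives, at every $z$,
\[
(1-a)\,\KL{\tilde Q_z}{Q_z}\le(1-a)\,\CS{\tilde Q_z}{Q_z}=\int\frac{(\dd\tilde P_z-\dd P_z)^2}{\dd P_z-a\,\dd G_z}\le2\delta^2 .
\]
By the chain rule, the last term of~\eqref{eq:convex} is at most $(1-a)\KL\mu\pi+2\delta^2$ for KL. For $\chi^2$ it is at most $(1-a)\CS\mu\pi+2\delta^2(1+\CS\mu\pi)$. Adding the two terms proves the lemma.
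\end{proof}

\subsection{Control of the projection}

This subsection and~\eqref{eq:stepchi} are needed only for the projected version.

\begin{lemma}\label{lem:proj}
If $\ee^2\le L\tau/768$, then the standard and projected inner chains, run with the same randomness, coincide with probability at least $1-\epsilon/K$.
\end{lemma}

\begin{proof}
Let $z_n\sim\mu_n$ be the standard chain, with proposals $z_n-\tau b(z_n)+\sqrt{2\tau}\,\xi_n$. Since $8\ee^2\le\kappa/2$, \eqref{eq:stepchi} gives $\CS{\mu_n}\pi\le\max\{1,\CS{\mu_0}\pi\}$. By Lemma~\ref{lem:sub}, $1+\CS{\mu_n}\pi\le e^{19LB}$ and $R_0-\E_\pi\|z\|\ge5\sqrt{B\Lambda}$. Cauchy--Schwarz, Lemma~\ref{lem:lsi} and $\Lambda\ge2$ yield
\[
\PP(\|z_n\|>R_0)^2\le e^{19LB}\,e^{-25LB\Lambda/2}\le e^{-2\Lambda}.
\]
Also $\E e^{\|\xi_n\|^2/(4d)}=(1-\frac1{2d})^{-d/2}\le\sqrt2$, so $\PP(\|\xi_n\|^2>4d\Lambda)\le\sqrt2e^{-\Lambda}$.

Outside an event of probability $4Se^{-\Lambda}\le\epsilon/K$, we thus have $\|z_n\|\le R_0$ for $n\le S$ and $\|\xi_n\|^2\le4d\Lambda$ for $n<S$. Then $\|b(z_n)\|\le3LR_0+3L\sqrt B+\sqrt L\le4LR_0$. By~\eqref{eq:radii}, every accepted move passes both projection tests.
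\end{proof}

\subsection{Proof of Theorem~\ref{thm:mala}}

We may assume $\ee^2\le L\tau/768$, since otherwise the last term of~\eqref{eq:mala} exceeds $1$. Lemma~\ref{lem:sub} gives $\KL{\mu_0}\pi\le19LB$. Iterating~\eqref{eq:stepKL},
\[
\KL{\mu_0\tilde P^S}\pi\le19LB\,e^{-L\tau S/48}+\frac{384\,\ee^2}{L\tau}.
\]
Apply Lemma~\ref{lem:outer} with $\alpha=19LMe^{-L\tau S/48}$ and $\beta=384\ee^2/(L\tau)$. This proves~\eqref{eq:mala} for the standard version, with $\epsilon$ in place of $2\epsilon$. By Lemma~\ref{lem:proj} and a union bound over the $K$ subproblems, projection changes the output law by at most $\epsilon$ in TV.\qed

\section{RTK inference with ULD}

\begin{proof}[Proof of Theorem~\ref{thm:uld}]
By Lemma~\ref{lem:outer}, it suffices to show in each subproblem that
\begin{equation}\label{eq:uldinner}
\KL{\hat\pi}\pi\lesssim LB\,e^{-c\sqrt L\tau S}+\beta,\qquad\beta=L\tau^2d+\es^2/L .
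\end{equation}
Multiply positions and times by $\sqrt L$. In the new units $\gamma=2\sqrt6$, $\tau\le c$, $T:=S\tau\ge1$ and $\beta=\tau^2d+\es^2$, and the map $\nabla g-2\,\mathrm{id}$ is $1$-Lipschitz.

\smallskip\noindent\emph{Coupling.}
Let $(X,U)$ solve the exact equation, that is,~\eqref{eq:uld} with $\nabla g(X_s)$ in place of $b(Z_{s_-})$, driven by the same $W$. Take $U_0=V_0$ and an independent $X_0\sim\pi$. This process is stationary, with law $\pi\otimes\N(0,I)$. The difference $D=Z-X$ satisfies
\[
D''=-\gamma D'-2D-w-E,\qquad\|w\|\le\|D\|,\qquad E_s=b(Z_{s_-})-\nabla g(Z_s).
\]
Put $A=D+\frac2\gamma D'$ and $\Phi=\|D\|^2+\|A\|^2$. Then $\ip A{2D+w}\ge\Phi/2-\|A-D\|^2$ and $\ip AE\ge-\Phi/4-\|E\|^2$. Since $\gamma\ge2$,
\[
\Phi'=-\gamma\|A-D\|^2-\tfrac4\gamma\ip A{2D+w+E}\le-\tfrac1\gamma\Phi+\tfrac4\gamma\|E\|^2 .
\]
Let $u(s)=\E\Phi_s$, which is finite because $b$ has linear growth. We have $\|E_s\|\le\es+3\int_{s_-}^s(\|U\|+\|D'\|)$ and $\E\|U_s\|^2=d$, so
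\[
\E\|E_s\|^2\lesssim\beta+\tau\int_{(s-\tau)_+}^su .
\]
Hence $v(s)=e^{s/(2\gamma)}u(s)$ satisfies $v'\le-v/(2\gamma)+C\beta e^{s/(2\gamma)}+C\tau\int_{(s-\tau)_+}^sv$. On integrating over $[0,s]$, the last term contributes at most $C\tau^2\int_0^sv$, which the first term absorbs for $\tau\le c$. Therefore
\begin{equation}\label{eq:coupling}
u(s)+\E\|E_s\|^2\lesssim e^{-s/(2\gamma)}u(0)+\beta\qquad(s\ge0).
\end{equation}

\smallskip\noindent\emph{From distance to KL.}
Let $\theta(s)=(s-T+1)_+^2$ and $Y=X+\theta D$. Then $(Y_0,Y'_0)=(X_0,U_0)$ and $Y_T=Z_T$. The pair $(Y,Y')$ solves the exact equation driven by $W+(2\gamma)^{-1/2}\int_0^\cdot F$, where
\[
F=(\theta D)''+\gamma(\theta D)'+\nabla g(Y)-\nabla g(X).
\]
This adapted force vanishes before time $T-1$, and $\|F\|^2\lesssim\Phi+\|E\|^2$ on $[T-1,T]$. The solution of the exact equation is a measurable function of its initial state and driving path. Data processing and Lemma~\ref{lem:girsanov}, followed by~\eqref{eq:coupling}, give
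\[
\KL{\mathrm{Law}(Z_T)}\pi\le\frac1{4\gamma}\int_{T-1}^T\E\|F_s\|^2\,\dd s\lesssim e^{-T/(2\gamma)}u(0)+\beta .
\]
In the original units, $u(0)=2L\,\E\|Z_0-X_0\|^2\lesssim LB$ by Lemma~\ref{lem:sub}. This proves~\eqref{eq:uldinner}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Here $p_t=\N(0,I)$ for all $t$. Write $z^1$ for the first coordinate and $e_1$ for the first basis vector. Use the exact score for $t>0$, and set
\[
s_0(z)=-z+(e^{\sqrt d}+3z^1)\,\mathbf 1_{\mathcal A}(z)\,e_1,\qquad\mathcal A=\{\|z\|^2\le3d/4\}\cup\{z^1\ge\sqrt d\}.
\]
Since $p_0(\mathcal A)\le e^{-\Omega(d)}$, Cauchy--Schwarz bounds the mean squared error by $e^{-\Omega(d)}$.

The parameters in question have $K=\mathcal O(\log d)$ and $\tau\le c$. The first $K-1$ runs use exact scores, so~\eqref{eq:coupling} and Lemma~\ref{lem:sub} give $\E\|\hat x_{k+1}\|^2\lesssim d+\E\|\hat x_k\|^2$. With probability $1-o(1)$, the input $x$ of the last run thus has $\|x\|\le d^{\mathcal O(1)}$. For such $x$, the parameters satisfy $\tau\ge d^{-\mathcal O(1)}$ and $S\tau\le d^{\mathcal O(1)}$.

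In the last run, the first coordinate of $-b$ equals the constant $\Gamma=e^{\sqrt d}+2e^\eta x^1$ on $\mathcal A$. As long as all previous grid points lie in $\mathcal A$,
\[
Z^1_s=Z^1_0+\int_0^sN_r\,\dd r+\frac\Gamma\gamma\int_0^s(1-e^{-\gamma r})\,\dd r,
\]
where $\dd N=-\gamma N\,\dd s+\sqrt{2\gamma}\,\dd W^1$ and $N_0=V_0^1$, so that each $N_r$ is standard normal. With probability $1-o(1)$ we have $\|Z_0\|^2\le3d/4$ and $\int_0^{S\tau}|N_r|\,\dd r\le dS\tau$. For $s\ge\tau$ the last term of the display is at least $e^{\sqrt d}d^{-\mathcal O(1)}$. By induction, $Z^1_{n\tau}\ge\sqrt d$ for $1\le n\le S$ when $d$ is large. Thus $\hat p(z^1\ge\sqrt d)\to1$, whereas $p_*(z^1\ge\sqrt d)\to0$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

A law $\nu$ satisfies $\mathrm{LSI}(\lambda)$ if $\E_\nu[h^2\log h^2]\le2\lambda\,\E_\nu\|\nabla h\|^2$ for every locally Lipschitz $h$ with $\E_\nu h^2=1$.

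\begin{lemma}[{\cite[Chapter 5]{bgl}}]\label{lem:lsi}
An $L$-strongly log-concave law $\pi$ satisfies $\mathrm{LSI}(1/L)$, and so does its image under any $1$-Lipschitz map. For every $1$-Lipschitz function $h$ and $u\ge0$, we have $\pi(h>\E_\pi h+u)\le e^{-Lu^2/2}$.
\end{lemma}

\begin{lemma}[{\cite[upper bounds in Theorems 1.1 and 1.6]{ko}}]\label{lem:sdpi}
If $\nu$ satisfies $\mathrm{LSI}(\lambda)$, then for $\mathsf D\in\{\mathrm{KL},\chi^2\}$, every law $\mu$ and every $s>0$,
\[
\DV{\mu*\N(0,sI)}{\nu*\N(0,sI)}\le\frac{\DV\mu\nu}{1+s/\lambda}.
\]
\end{lemma}

The argument is short. For KL, the derivative in $s$ of the left side is minus half the relative Fisher information. Since $\nu*\N(0,sI)$ satisfies $\mathrm{LSI}(\lambda+s)$, the left side decays at rate at least $1/(\lambda+s)$. For $\chi^2$ one uses the Poincar\'e inequality in the same way.

\begin{lemma}[{Girsanov entropy bound; \cite[Proposition 1]{lehec}, applied conditionally on $\mathcal F_0$}]\label{lem:girsanov}
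Let $W$ be a Brownian motion on $[0,T]$ for a filtration $(\mathcal F_s)$. Let $\zeta$ be an $\mathcal F_0$-measurable random vector and $h$ a progressively measurable process. The KL divergence of the law of $(\zeta,W+\int_0^\cdot h)$ from the law of $(\zeta,W)$ is at most $\frac12\E\int_0^T\|h_s\|^2\,\dd s$.
\end{lemma}

\end{document}
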